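\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}

\title{Approximation schemes for searching causal DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the search problem for causal graphs, one is given an essential graph and chooses interventions adaptively until the true DAG is fully oriented.
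Choo, Shiragur and Bhattacharyya showed that $\cO(\log n)$ times the verification number suffices, and that the logarithm is unavoidable for this benchmark.
We compare instead with the best adaptive strategy for the given essential graph.
For every fixed $\eps>0$ and every essential graph, we match it up to a factor $1+\eps$ in polynomial time, in two senses.
(i) For every modular prior, including the uniform prior on the Markov equivalence class, we give a polynomial time approximation scheme for the optimal expected number of atomic interventions.
No fully polynomial scheme exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
(ii) Without a prior, we give a randomized algorithm whose expected cost on every DAG is at most $1+\eps$ times the worst case cost of the best deterministic strategy.
Both results allow vertex costs of bounded ratio, and both extend to interventions of any bounded size with a polylogarithmic additive loss.
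The proofs use random interventions that keep every chain component within a family of polynomial size.
Their cost is charged to the verification number and to the other interventions, which are chosen by dynamic programming.
\end{abstract}

\section{Introduction}

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class.
The remaining edges must be oriented by experiments, and a long line of work asks how to use as few as possible \cite{HG08,HB14,SKDV15,GKS19,SMG20,CSB22}.
We adopt the usual model of this literature: the Markov and faithfulness conditions hold, there are no hidden variables, the essential graph $\cE(G^*)$ of the true DAG $G^*$ is known, and interventions are ideal.

Choo, Shiragur and Bhattacharyya \cite{CSB22} characterized the \emph{verification number} $\nu(G^*)$, the number of atomic interventions needed by someone who has correctly guessed $G^*$.
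They also gave a search algorithm that uses $\cO(\nu(G^*)\log n)$ interventions on $n$ vertices.
The logarithm is necessary: on a path, $\nu(G^*)=1$, while search takes $\Omega(\log n)$ interventions in the worst case.

This example shows that the benchmark is out of reach.
It does not show that the best strategy is hard to find.
An experimenter holds one particular essential graph and wants a strategy that is as good as possible for that graph.
Following the terminology of \cite{SMG20}, there are two standard ways to make this precise.

\begin{definition}[Optimal search problem]
Given $\cE(G^*)$, find an adaptive strategy that fully orients it and minimizes either the expected cost when $G^*$ is drawn from a prior (\emph{Bayes-optimal search}), or the maximum cost over the equivalence class (\emph{minimax search}).
\end{definition}

Near-optimal strategies were known for special graphs, such as trees \cite{GKS19,BK22}.
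On general graphs, the best published guarantee that we know of, for either objective, is the factor $\cO(\log n)$ implied by \cite{CSB22}.
Exact dynamic programming faces two obstacles: exponentially many subgraphs can arise as subproblems, and a single intervention can have exponentially many outcomes.

\paragraph{Contributions}
We show that both obstacles can be removed at an arbitrarily small relative cost.
\begin{enumerate}
\item \textbf{Bayes-optimal search}:
We give a polynomial time approximation scheme for all essential graphs and all modular priors.
We also show that exact optimization is NP-hard, and that a fully polynomial scheme is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\item \textbf{Minimax search}:
We give a polynomial time randomized algorithm whose expected cost, on every DAG, is at most $1+\eps$ times the deterministic minimax cost.
\item \textbf{Bounded size interventions}:
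For every size bound $k$, both guarantees hold against the optimal strategy with interventions of size at most $k$, up to an additive $\cO(\eps^{-2}\log^3 n)$.
\end{enumerate}

\textbf{Outline}
Section~\ref{sec:prelim} contains definitions, the known results that we use, and related work.
Section~\ref{sec:results} states our theorems.
Section~\ref{sec:techniques} presents the algorithm and derives the two main theorems from a few lemmas.
All remaining proofs are in the appendix.

\section{Preliminaries and related work}
\label{sec:prelim}

We assume $n\ge2$, and write $\lambda=\lceil\log_2 n\rceil$ and $(x)_+=\max\{x,0\}$.

\subsubsection*{Graph notions}
For a vertex $v$ of a DAG, $\Pa(v)$ is its set of parents and $\Des(v)$ is its set of descendants, \emph{including $v$}.
A DAG is \emph{moral} if it has no v-structure, that is, if every parent set is a clique.
A DAG orders each clique totally, so a nonempty clique has a \emph{last} vertex.
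The size of a largest clique of an undirected graph $H$ is $\omega(H)$.

We use standard facts about a connected chordal graph $H$ \cite{BP93}.
It has at most $|V(H)|$ maximal cliques.
These can be arranged, in polynomial time, into a \emph{clique tree}, in which the cliques containing any given vertex form a subtree.
Also, for any ordering of any clique, some moral DAG with skeleton $H$ has a topological order that begins with this ordering.
In particular, every edge can be oriented either way, and the possible parent sets of $v$ are exactly the cliques in its neighborhood, including the empty one.

\subsubsection*{Interventions and chain components}
An ideal intervention on a set of vertices reveals the directions of the edges with exactly one endpoint in the set.
Except in Theorem~\ref{thm:bounded}, all interventions are \emph{atomic}, so intervening on $v$ reveals $\Pa(v)$.
For $I\subseteq V$, call a DAG in the equivalence class $[G^*]$ \emph{consistent} if its parent sets agree with those of $G^*$ on $I$.
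The partially directed graph $\cE_I(G^*)$ directs exactly the edges on which all consistent DAGs agree.
It can be computed in polynomial time by Meek's rules \cite{Mee95}.
The connected components of its undirected part are its \emph{chain components}.

\begin{theorem}[\cite{HB12,HB14}]
\label{thm:HB}
The graph $\cE_I(G^*)$ has no partially directed cycle, and its chain components are chordal induced subgraphs.
All vertices of a chain component have the same parents outside it.
The consistent DAGs are exactly those obtained by orienting each chain component, independently, as a moral DAG.
\end{theorem}

We may therefore regard a chain component $H$ as an instance of its own, with hidden moral DAG $G^*[V(H)]$.
An intervention inside $H$ splits $H$ into \emph{new components} and does not affect the other chain components.
An intervened vertex forms a chain component by itself.

\subsubsection*{Verification numbers}
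The verification number $\nu(G)$ is the least $|I|$ with $\cE_I(G)=G$.
An arc $u\to v$ is \emph{covered} if $\Pa(v)=\Pa(u)\cup\{u\}$.

\begin{theorem}
\label{thm:known}
Let $G$ be a DAG on $n$ vertices.
\begin{enumerate}
\item[(i)] $\cE_I(G)=G$ if and only if $I$ contains an endpoint of every covered arc of $G$ \cite{CSB22}.
\item[(ii)] A deterministic polynomial time strategy orients $\cE(G)$ with $\cO(\nu(G)\log n)$ interventions \cite{CSB22}.
\item[(iii)] If $G$ is moral and its skeleton $H$ is connected with $r$ maximal cliques, then $\nu(G)\ge\lfloor\omega(H)/2\rfloor$ \cite{SMG20} and $(n-r)/2\le\nu(G)\le n-r$ \cite{PSS22}.
\end{enumerate}
\end{theorem}

For a chain component $H$, put $\nu(H)=\nu(G^*[V(H)])$.
The algorithm does not know this number; it appears only in the analysis.
Since the vertices of a chain component share their outside parents, its covered arcs are also covered in the surrounding DAG.
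So Theorem~\ref{thm:known}(i) gives
\begin{equation}
\label{eq:subadd}
\sum_{H}\nu(H)\le\nu(G^*)
\qquad\text{and}\qquad
\sum_{H'}\nu(H')\le\nu(H),
\end{equation}
where $H$ ranges over the chain components at any moment, and $H'$ ranges over the new components into which $H$ splits.

\subsubsection*{Costs, priors and benchmarks}
Intervening on $v$ has a rational cost $w(v)\in[1,W]$.
The main case is $W=1$.
A \emph{strategy} chooses interventions adaptively until $\cE_I(G^*)=G^*$.

\begin{definition}[Modular prior]
A distribution $\mu$ on $[G^*]$ is \emph{modular} if $\mu(G)$ is proportional to $\prod_{v}\rho_v(\Pa_G(v))$, for functions $\rho_v$ with nonnegative integer values.
\end{definition}

The factors $\rho_v$ are accessed by evaluation, and $b$ bounds the bit length of their values and of the costs.
Modular priors include the uniform distribution, independent beliefs about edge directions, required or forbidden arcs, and posteriors under decomposable scores \cite{HGC95}.
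If the essential graph is a tree, then every prior is modular, since the root determines the DAG.

Let $\OPT_\mu$ be the least expected cost of any strategy when $G^*\sim\mu$.
Let $\OPT_{\max}$ be the least worst case cost of any deterministic strategy.
Neither benchmark restricts computation.
Every strategy pays at least $\nu(G^*)$, so
\begin{equation}
\label{eq:nuopt}
\E_\mu[\nu(G^*)]\le\OPT_\mu
\qquad\text{and}\qquad
\nu(G^*)\le\OPT_{\max}.
\end{equation}
Throughout, $G^*$ is independent of the random choices of the algorithm.

\subsection{Related work}

\textbf{Competing with verification}
Squires et al.\ \cite{SMG20} obtained a logarithmic competitive ratio on a subclass of chordal graphs, and \cite{CSB22} obtained one on all graphs.
Choo and Shiragur \cite{CS23a} suggested comparing with the best algorithm that does not know $G^*$.
For arbitrary vertex costs, they gave a ratio of $\cO(\log^2 n)$ against the largest verification cost in the class \cite{CS23b}.
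The rules of \cite{HG08,HB14} optimize the effect of the next intervention only.

\textbf{Trees}
Greenewald et al.\ \cite{GKS19} gave a 2-approximation for Bayes-optimal search on trees.
Up to the stopping rule, this is the problem of optimal search trees on trees, for which Berendsohn and Kozma \cite{BK22}, building on \cite{BCI20}, gave a polynomial time approximation scheme.
They insert centroid queries so that every subtree considered has a bounded boundary, and then use dynamic programming.
We take this plan from them.
In a chordal graph, however, the vertex that balances a boundary depends on the unknown order of a possibly large clique, and each boundary vertex has exponentially many possible parent sets.
Our contribution is to overcome these two difficulties.

\textbf{Meek separators}
Shiragur, Zhang and Uhler \cite{SZU23} halve a chain component with $\cO(\log\omega)$ expected interventions, by random binary search in a clique separator \cite{GRE84}.
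We use their procedure in Appendix~\ref{app:bounded}, and our Lemma~\ref{lem:split} is close to structural lemmas in \cite{CS23a,SZU23}.
For our main theorems, a cost of $\log\omega$ per separation is too high, as it would enter the exponent of the running time.
Lemma~\ref{lem:balance} replaces it by an amortized cost that does not depend on $\omega$.

\section{Results}
\label{sec:results}

\subsection{Atomic interventions}

Our main result is an approximation scheme for Bayes-optimal search.

\begin{theorem}
\label{thm:bayes}
Fix an essential graph on $n$ vertices, costs in $[1,W]$, a modular prior $\mu$, and $\eps\in(0,1)$.
There is a randomized algorithm that fully orients the graph at expected cost at most $(1+\eps)\OPT_\mu$.
It runs in time $n^{\cO(W^4/\eps^4)}\cdot\mathrm{poly}(b)$.
\end{theorem}

There is no restriction on the essential graph, and no additive term.
The algorithm does not need the normalizing constant of $\mu$.
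That constant is \#P-hard to compute, since for a clique with required arcs it counts linear extensions \cite{BW91}.

A variant of the algorithm needs no prior.

\begin{theorem}
\label{thm:minimax}
Fix an essential graph on $n$ vertices, costs in $[1,W]$, and $\eps\in(0,1)$.
There is a randomized algorithm that, for every $G^*$ in the class, fully orients the graph at expected cost at most $(1+\eps)\OPT_{\max}$.
It runs in time $n^{\cO(W^4/\eps^4)}\cdot\mathrm{poly}(b)$.
When run with $\eps\delta$ in place of $\eps$, its cost is at most $(1+\eps)\OPT_{\max}$ with probability at least $1-\delta$.
\end{theorem}

The running time in Theorem~\ref{thm:bayes} cannot be made polynomial in $1/\eps$, under a standard assumption.

\begin{theorem}
\label{thm:hard}
For unit costs and modular priors whose factors can be evaluated in polynomial time, it is NP-hard to find the first intervention of a Bayes-optimal strategy.
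Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm achieves expected cost $(1+\eps)\OPT_\mu$ in time $\mathrm{poly}(n,b,1/\eps)$.
\end{theorem}

\subsection{Bounded size interventions}

Now let each intervention contain at most $k$ vertices and cost one unit.
Write $\OPT^{(k)}_\mu$ and $\OPT^{(k)}_{\max}$ for the corresponding optima.

\begin{theorem}
\label{thm:bounded}
For every $k\ge1$ and $\eps\in(0,1)$, the graph can be fully oriented by a randomized algorithm, in time $n^{\cO(1/\eps^4)}\cdot\mathrm{poly}(b)$, with an expected number of interventions at most
\[
(1+\eps)\,\OPT^{(k)}+\cO(\eps^{-2}\log^3 n).
\]
Here $\OPT^{(k)}$ may be taken to be $\OPT^{(k)}_\mu$ when $G^*$ is drawn from a given modular prior $\mu$, or $\OPT^{(k)}_{\max}$ when $G^*$ is arbitrary.
\end{theorem}

Thus the ratio is $1+\eps+o(1)$ whenever the optimum grows faster than $\log^3 n$.
The ratio obtained from \cite{CSB22} is $\cO(\log n\cdot\log k)$.

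\section{Overview of techniques}
\label{sec:techniques}

The algorithm makes two kinds of interventions.
\emph{Balancing} interventions are random and ignore the objective; they keep the subproblems simple.
\emph{Planned} interventions are chosen by a dynamic program that treats balancing as free.
Free information cannot increase the optimum, so the planned interventions cost no more than the optimum.
The main work is to show that balancing is rare.

\subsection{Describing a chain component}

We first record what one intervention does.

\begin{lemma}
\label{lem:split}
Let $D$ be a moral DAG with connected skeleton $H$.
After an intervention on $v$, the chain components are $\{v\}$, the \emph{upper component} $U=H-\Des(v)$ if it is nonempty, and some \emph{lower components} that partition $\Des(v)\setminus\{v\}$.
In particular, $\Pa(v)\subseteq V(U)$.
\end{lemma}

Now fix a chain component $H_0$ and regard it as the whole graph.
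Suppose we have intervened on $I\subseteq V(H_0)$.

\begin{definition}[Holes and states]
Let $H$ be a resulting chain component, and let $S$ be the set of parents of its vertices in $V(H_0)\setminus V(H)$.
If $|V(H)|\ge2$, a \emph{hole} of $H$ is a vertex $z\in I$ with $S\subsetneq\Pa(z)\subseteq S\cup V(H)$.
A single vertex has no holes.
We write $h(H)$ for the number of holes.
The \emph{state} of $H$ consists of $H$, $S$, and the pairs $(z,\Pa(z))$ for its holes $z$.
\end{definition}

\begin{lemma}
\label{lem:holes}
\hspace{0pt}
\begin{enumerate}
\item[(i)] A chain component $H$ with at least two vertices is determined by $S$, any one of its vertices, and the pairs $(z,\Pa(z))$ for its holes.
\item[(ii)] Suppose we intervene on $v\in V(H)$.
The holes of the other chain components do not change.
A hole of a new component $H'$ is either $v$, in which case $H'$ is the upper component, or a hole $z$ of $H$ such that $H'$ contains the last vertex of $\Pa(z)\cap V(H)$.
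\end{enumerate}
\end{lemma}

By part (i), there are only polynomially many states with a bounded number of holes, provided $\omega(H_0)=\cO(\log n)$.
We therefore need to shrink cliques and to spread holes among components.

\subsection{Balancing}

One lemma serves both purposes.
A \emph{mark} is a nonempty clique.
After an intervention, a new component \emph{carries} a mark if it contains the last vertex of that clique.

\begin{lemma}[Balancing]
\label{lem:balance}
Let $H$ be a connected chordal graph with marks $K_1,\dots,K_h$, not necessarily distinct, where $h\ge2$.
One can compute in polynomial time a distribution $p$ on $V(H)$ with the following properties, for every moral DAG with skeleton $H$ and every integer $M\ge1$.
After an intervention on $u\sim p$, the upper component never carries all the marks.
Moreover, at least one of the following holds.
\begin{enumerate}
\item[(a)] With probability at least $1/(16M)$, every new component other than $\{u\}$ carries at most $15h/16$ marks.
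\item[(b)] With probability at least $1/8$, the upper component carries at most $15h/16$ marks and $|\Pa(u)|\ge2M$.
\end{enumerate}
\end{lemma}

We choose a random pair of marks on different sides of a central clique, and then a random vertex of a minimal separator between them.
If the separator is small, we have a fair chance of hitting its last vertex, which divides the marks well.
If it is large, we may miss that vertex, but we are likely to leave a large clique in the upper component.
That component then has verification number at least $M$, so every lower component has lost at least $M$.
In both cases, a potential that combines marks with verification numbers falls.

\begin{algorithm}[htbp]
\caption{Search by balancing and planning.}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: Essential graph $\cE(G^*)$, integer $M\ge1$. Set $t=32M^2$ and $L=6t\lambda$.
\While{some chain component $H$ has $\omega(H)>L$} \Comment{Phase 1}
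  \State Intervene on $u\sim p$ from Lemma~\ref{lem:balance}, with one mark $\{x\}$ for each $x\in V(H)$. \Comment{balancing}
\EndWhile
\For{each chain component $H_0$ left by Phase 1} \Comment{Phase 2}
  \State Compute the table \eqref{eq:dp} for $H_0$. Holes are defined relative to $H_0$, so initially there are none.
  \While{$H_0$ contains a chain component $H$ with at least two vertices}
    \If{$h(H)=t$}
      \State Intervene on $u\sim p$, with one mark $\Pa(z)\cap V(H)$ for each hole $z$. \Comment{balancing}
    \Else
      \State Intervene on a vertex of $H$ that attains the minimum in \eqref{eq:dp}. \Comment{planned}
    \EndIf
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

The following bound holds for each DAG separately, and does not depend on how the planned interventions are chosen.

\begin{lemma}
\label{lem:overhead}
Fix $G^*$ and any rule for the planned interventions in Algorithm~\ref{alg:main}.
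In Phase 2, no chain component ever has more than $t$ holes.
If $B$ and $P$ are the numbers of balancing and planned interventions, then
\[
\E[B]\le\frac{16}{M}\bigl(2\nu(G^*)+\E[P]\bigr).
\]
\end{lemma}

\subsection{Planning}

Let $\sigma$ be the state of a component $H$.
The possible answers to an intervention on $v\in V(H)$ are the cliques $K$ in the neighborhood of $v$ in $H$.
By Lemma~\ref{lem:holes}(ii), the triple $(\sigma,v,K)$ determines the set $\nxt(\sigma,v,K)$ of states of the new components, including $\{v\}$.
Let $p_\sigma$ be the balancing distribution for $\sigma$, with ties in its construction broken by a fixed rule.
Put $F(\sigma,v,K)=\sum_{\sigma'\in\nxt(\sigma,v,K)}\val(\sigma')$, where
\begin{equation}
\label{eq:dp}
\val(\sigma)=
\begin{cases}
0 & \text{if } |V(H)|=1,\\[2pt]
\min_{v\in V(H)}\bigl(w(v)+\E_K[F(\sigma,v,K)]\bigr) & \text{if } |V(H)|\ge2 \text{ and } h(H)<t,\\[2pt]
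\E_{u\sim p_\sigma}\E_K[F(\sigma,u,K)] & \text{if } h(H)=t.
\end{cases}
\end{equation}
In the \emph{Bayes version}, $K$ has its posterior distribution under $\mu$.
In the \emph{minimax version}, we replace $\E_K$ by the maximum over all answers, and $\E_u$ by the maximum over the support of $p_\sigma$.
Note that the last line of \eqref{eq:dp} does not charge for $u$.

\begin{lemma}
\label{lem:plan}
Both versions of the table can be computed in time $n^{\cO(M^4)}\cdot\mathrm{poly}(b)$.
In the Bayes version, the expected total cost of the planned interventions is at most $\OPT_\mu$.
In the minimax version, their total cost is always at most $\OPT_{\max}$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:bayes} and~\ref{thm:minimax}]
Take $M=\lceil48W/\eps\rceil$, and let $\OPT$ be the relevant benchmark.
Costs are at least 1, so Lemma~\ref{lem:plan} gives $\E[P]\le\OPT$.
By Lemma~\ref{lem:overhead} and \eqref{eq:nuopt}, averaged over $G^*$ in the Bayes version, the expected cost of balancing is at most
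\[
W\cdot\frac{16}{M}\cdot3\,\OPT\le\eps\,\OPT.
\]
Adding the planned cost gives the factor $1+\eps$.
In the minimax version the planned cost never exceeds $\OPT_{\max}$, so the probability bound follows from Markov's inequality applied to the cost of balancing.
\end{proof}

\textbf{Conclusion and limitations}
The logarithmic gap between search and verification does not prevent efficient algorithms from searching almost optimally.
Our running times have very large exponents, so the algorithm is not practical as it stands.
Theorem~\ref{thm:minimax} compares a randomized algorithm with the best \emph{deterministic} strategy.
It gives neither a deterministic algorithm nor a comparison with the best randomized minimax strategy.
We also do not treat arbitrary priors, unbounded cost ratios, finite samples, or hidden variables.

\appendix

\section{Structure of chain components}

In this appendix, $D$ is a moral DAG with connected skeleton.

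\begin{lemma}
\label{lem:des}
If $y\notin\Des(v)$ is adjacent to $x\in\Des(v)$, then $y$ is a parent of every vertex on every directed path from $v$ to $x$.
Consequently, $\Des(v)$ is the connected component containing $v$ after $\Pa(v)$ is deleted from the skeleton.
Also, $D$ has a unique source, and every vertex descends from it.
\end{lemma}

\begin{proof}
An edge between $y$ and $\Des(v)$ must point away from $y$, so $y\to x$.
If $x'$ precedes $x$ on the path, then $x'$ and $y$ are both parents of $x$.
They are therefore adjacent, and $y\to x'$.
Continue backwards along the path.

It follows that every outside neighbor of $\Des(v)$ lies in $\Pa(v)$.
Since $\Des(v)$ is connected and avoids $\Pa(v)$, the second claim follows.
Applying it to a source gives the third.
\end{proof}

Call a nonempty vertex set $Y$ a \emph{block} if it is connected in the skeleton and all its vertices have the same parents outside $Y$.

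\begin{lemma}
\label{lem:block}
A block that is disjoint from $I$ lies within one chain component of $\cE_I(D)$.
\end{lemma}

\begin{proof}
Let $S$ be the common set of outside parents of the block $Y$.
Replace $D[Y]$ by any moral DAG with the same skeleton.
Parent sets outside $Y$ do not change.
Each parent set inside $Y$ is the union of $S$ and a clique in $Y$, so it is a clique.

A directed cycle cannot lie wholly inside or wholly outside $Y$.
So it would leave $Y$ at some vertex $y$ and stay outside $Y$ until it reaches some $s\in S$.
This part of the cycle is a directed path of $D$, which is impossible because $s\to y$ in $D$.

The modified graph is thus a consistent DAG.
Every edge inside $Y$ can be oriented either way in this manner, so all these edges are undirected in $\cE_I(D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
By Lemma~\ref{lem:des}, the answer $\Pa(v)$ determines $\Des(v)$.
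So every edge between $U$ and $\Des(v)$ points into $\Des(v)$ in all consistent DAGs.
The vertices of $U$ have no parents outside $U$.
If $U$ is nonempty, each of its vertices is reached from the source by a directed path within $U$.
Hence $V(U)$ is a block that avoids $v$, and Lemma~\ref{lem:block} shows that $U$ is a single chain component.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holes}]
Here parents and descendants refer to $D=G^*[V(H_0)]$.

\textbf{Part (i).}
Let $s$ be the source of $D[V(H)]$, so that $\Pa(s)=S$.
By Lemma~\ref{lem:des}, $C=\Des(s)$ is the component of $H_0-S$ that contains $H$.
Define
\[
Y=\{y\in C : y\text{ is adjacent to every vertex of }S\}\ \setminus\bigcup_{z\text{ a hole of }H}\Des(z).
\]
By Lemma~\ref{lem:des}, the given data determine $Y$.
We show that $Y=V(H)$.

A hole lies outside $H$ and has a parent in $H$.
It cannot also have a descendant in $H$, since $\cE_I(D)$ has no partially directed cycle.
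Thus $V(H)\subseteq Y$.

Conversely, let $y\in Y$.
By Lemma~\ref{lem:des}, its parents outside $C$ are exactly $S$, and every directed path from $s$ to $y$ lies in $Y$.
In particular, its parents in $C$ belong to $Y$.
Let $Y'$ be obtained from $Y$ by deleting all descendants of vertices in $I\cap Y$.
Then $s\in Y'$, and the parents in $C$ of any vertex of $Y'$ belong to $Y'$.
So $Y'$ is a block disjoint from $I$, and Lemma~\ref{lem:block} gives $Y'\subseteq V(H)$.

Suppose that $I\cap Y$ is nonempty, and let $z$ be its earliest vertex in a topological order.
Then $z\ne s$, so $z$ has a parent in $C$, and all such parents lie in $Y'$.
Hence $z$ is a hole of $H$, contradicting $z\in Y$.
Therefore $Y=Y'\subseteq V(H)$.

\textbf{Part (ii).}
If $v$ became a hole of another component $H''$, then $V(H'')\cup\{v\}$ would be a block with no previously intervened vertex.
By Lemma~\ref{lem:block}, $v$ would have belonged to $H''$, a contradiction.

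Let $H'$ be a new component, with outside parents $S'$.
Then $S\subseteq S'\subseteq S\cup V(H)$.
A hole $z$ of $H'$ satisfies
\[
S\subseteq S'\subsetneq\Pa(z)\subseteq S'\cup V(H')\subseteq S\cup V(H).
\]
So either $z=v$ or $z$ was a hole of $H$.
Every vertex of $S'$ precedes every vertex of $H'$, so the last parent of $z$ lies in $H'$.
If $z=v$, this forces $H'$ to be the upper component.
\end{proof}

\section{Balancing}

\subsection{The balancing distribution}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
\textbf{Construction.}
Form $H^+$ from $H$ by adding, for each $i$, a new vertex $z_i$ adjacent exactly to $K_i$.
Take a clique tree of $H$ and assign each mark to a maximal clique containing it.
Let $Q$ be a weighted centroid of the tree, so that each subtree left by deleting the node $Q$ is assigned at most $h/2$ marks.

If mark $i$ is assigned to $Q$, then $z_i$ is isolated in $H^+-Q$.
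By the subtree property, every other component of $H^+-Q$ comes from a single subtree.
Hence each component of $H^+-Q$ contains at most $h/2$ of the new vertices.
Let $\Pi$ be the set of ordered pairs $(i,j)$ with $z_i$ and $z_j$ in different components, and put $N=|\Pi|$.
Then $N\ge h^2/2$.

For each $(i,j)\in\Pi$, choose an inclusion-minimal set $S_{ij}\subseteq Q$ that separates $z_i$ from $z_j$ in $H^+$.
It is nonempty because $H^+$ is connected.
To sample from $p$, choose $(i,j)\in\Pi$ uniformly and then choose $u\in S_{ij}$ uniformly.
This construction does not depend on the hidden DAG.

\textbf{Which pairs are separated.}
Fix a moral DAG on $H$, and extend it to a moral DAG on $H^+$ by making each $z_i$ a sink.
After an intervention on $u\in V(H)$, the upper component carries mark $i$ exactly when $z_i\notin\Des(u)$.

Let $u\in S_{ij}$, and let $C_i$ and $C_j$ be the components of $H^+-S_{ij}$ containing $z_i$ and $z_j$.
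By minimality, $u$ has a neighbor in each of them.
The clique $\Pa(u)$ cannot meet both.
By Lemma~\ref{lem:des}, a component that it misses is contained in $\Des(u)$.
Thus
\begin{equation}
\label{eq:safe}
u\in S_{ij}\quad\Longrightarrow\quad z_i\in\Des(u)\ \text{ or }\ z_j\in\Des(u).
\end{equation}
In particular, the upper component never carries all the marks.

Write $\preceq$ for the order that the DAG induces on $Q$, and let $\ell_{ij}$ be the last vertex of $S_{ij}$.
For an intervention on any $u\in Q$ and any $(i,j)\in\Pi$, we have two facts.
\begin{enumerate}
\item[(A)] If $u\preceq\ell_{ij}$, then the upper component does not carry both $i$ and $j$.
Indeed, $\Des(\ell_{ij})\subseteq\Des(u)$, and \eqref{eq:safe} applies to $\ell_{ij}$.
\item[(B)] If $u\succeq\ell_{ij}$, then no lower component carries both $i$ and $j$.
Indeed, $S_{ij}\subseteq\Pa(u)\cup\{u\}$, so each lower component avoids $S_{ij}$.
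One that carried both marks would connect $z_i$ to $z_j$ in $H^+-S_{ij}$.
\end{enumerate}

\textbf{Counting.}
List $\Pi$ in nondecreasing order of $\ell_{ij}$.
Call the pair in position $r$ \emph{central} if $r\ge N/4$ and $N-r+1\ge N/4$.
At least $N/2$ pairs are central.

Suppose that the sampled pair $(i,j)$ is central.
For any $u\in S_{ij}$, fact (A) applies to at least $N/4\ge h^2/8$ pairs.
So if the upper component carries $a$ marks, then $a^2\le7h^2/8$, and hence $a\le15h/16$.
If $u=\ell_{ij}$, then fact (B) also applies to at least $N/4$ pairs, and the same bound holds for every lower component.

If at least $N/4$ central pairs have $|S_{ij}|<4M$, then with probability at least $\frac14\cdot\frac1{4M}$ we sample such a pair and $u=\ell_{ij}$.
This gives (a).
Otherwise, at least $N/4$ central pairs have $|S_{ij}|\ge4M$.
With probability at least $\frac14\cdot\frac12$, we sample such a pair and $u$ is not among the first $2M$ vertices of $S_{ij}$.
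Then $|\Pa(u)|\ge2M$, which gives (b).
\end{proof}

\subsection{The number of balancing interventions}

\begin{proof}[Proof of Lemma~\ref{lem:overhead}]
A planned intervention is made only when $h(H)<t$, and it creates at most one hole.
In a balancing step of Phase 2, the upper component fails to carry at least one old hole and gains at most one new hole.
The lower components gain none.
So by Lemma~\ref{lem:holes}(ii), no component ever has more than $t$ holes.

In the event described in Lemma~\ref{lem:balance}(b), the upper component contains a clique of size $2M$.
By Theorem~\ref{thm:known}(iii) and \eqref{eq:subadd}, we then have
\begin{equation}
\label{eq:lower}
\nu(H')\le\nu(H)-M\qquad\text{for every lower component }H'.
\end{equation}

For each phase we define a nonnegative potential, summed over chain components, which vanishes on single vertices.
We show that a balancing step never increases it, decreases it by at least $M^2$ in the event of (a), and decreases it by at least $M$ in the event of (b).
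Given any history, the expected decrease is then at least
\[
\min\left\{\frac{M^2}{16M},\frac M8\right\}=\frac M{16}.
\]
There are at most $n$ steps, so these conditional expectations may be summed over the run.

\textbf{Phase 1.}
Put
\[
y(H)=\nu(H)+t\log_2|V(H)|
\qquad\text{and}\qquad
\Psi(H)=(y(H)-2t\lambda)_+\le\nu(H).
\]
When we balance $H$, we have $\omega(H)>6t\lambda$.
So $\nu(H)\ge3t\lambda$ and $\Psi(H)\ge t\lambda$.

Suppose that $0\le d\le t$, and that $y(H')\le y(H)-d$ for every new component $H'$ with at least two vertices.
We claim that $\sum_{H'}\Psi(H')\le\Psi(H)-d$.
This is immediate if at most one term is positive.
If at least two are positive, then \eqref{eq:subadd} gives
\[
\sum_{H'}\Psi(H')\le\nu(H)+2\bigl(t\log_2|V(H)|-2t\lambda\bigr)\le\Psi(H)-t\lambda.
\]

We can always take $d=0$.
In this phase, the number of marks that a component carries is its number of vertices.
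Since $t\log_2(16/15)>t/11>M^2$, we can take $d=M^2$ in the event of (a).
In the event of (b), the same bound handles the upper component and \eqref{eq:lower} handles the lower ones, so we can take $d=M$.
The initial potential is at most $\nu(G^*)$.
Hence the number $B_1$ of steps in Phase 1 satisfies $\E[B_1]\le16\nu(G^*)/M$.

\textbf{Phase 2.}
Put
\[
x(H)=\nu(H)+h(H)
\qquad\text{and}\qquad
\Phi(H)=(x(H)-t/2)_+.
\]
Initially there are no holes, so the total potential over all the graphs $H_0$ is at most $\nu(G^*)$.
By \eqref{eq:subadd} and Lemma~\ref{lem:holes}(ii), every intervention satisfies $\sum_{H'}x(H')\le x(H)+1$.
A planned intervention therefore increases the potential by at most 1.

When we balance $H$, we have $x(H)\ge t$.
Suppose that $0\le d\le t/2-1$, and that $x(H')\le x(H)-d$ for every new component with at least two vertices.
Again $\sum_{H'}\Phi(H')\le\Phi(H)-d$.
This is immediate if at most one term is positive, and otherwise the sum is at most $x(H)+1-t\le\Phi(H)-d$.

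We can always take $d=0$, since $h(H')\le t=h(H)$.
A component that carries at most $15t/16$ marks has at most $15t/16+1\le t-M^2$ holes.
So we can take $d=M^2$ in the event of (a).
Using \eqref{eq:lower} for the lower components, we can take $d=M$ in the event of (b).
Hence the number $B_2$ of balancing steps in Phase 2 satisfies
\[
\frac M{16}\,\E[B_2]\le\nu(G^*)+\E[P].
\]
Adding the bounds for $B_1$ and $B_2$ completes the proof.
\end{proof}

\section{Planning}
\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
\textbf{Posteriors.}
Let $H$ be a chain component, and let $A$ be the set of its outside parents in the whole graph.
In Phase 2, $A$ is the union of $S$ and the known outside parents of $H_0$, so it is determined by the state.
Give each moral DAG $D$ on $H$ the weight $\prod_{x\in V(H)}\rho_x(A\cup\Pa_D(x))$.
By Theorem~\ref{thm:HB} and modularity, given any history, the orientations of the chain components are independent, with probabilities proportional to these weights.

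Let $Z(\sigma)$ be the total weight for a state $\sigma$.
For a single vertex $x$ it equals $\rho_x(A)$.
Otherwise, for any $v\in V(H)$,
\begin{equation}
\label{eq:Z}
Z(\sigma)=\sum_K\ \prod_{\sigma'\in\nxt(\sigma,v,K)}Z(\sigma').
\end{equation}
The term indexed by $K$, divided by $Z(\sigma)$, is the posterior probability of the answer $K$.
States with $Z(\sigma)=0$ occur with probability zero and are ignored in the Bayes version of \eqref{eq:dp}.

\textbf{Running time.}
Starting from $H_0$, generate all states reachable under all answers.
Allow every vertex when $h(H)<t$, and every vertex in the support of $p_\sigma$ when $h(H)=t$.
Every generated state occurs for some moral DAG on $H_0$, so by Lemma~\ref{lem:overhead} it has at most $t$ holes.

The graph $H_0$ has at most $n2^L$ cliques, and so at most $n^22^L$ pairs consisting of a vertex and a clique.
By Lemma~\ref{lem:holes}(i), there are at most
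\[
(n^22^L+1)^{t+1}=n^{\cO(t^2)}=n^{\cO(M^4)}
\]
states.
Each has at most $n^22^L$ transitions, computable by Meek's rules.
We evaluate \eqref{eq:Z} and \eqref{eq:dp} in increasing order of component size, using an allowed vertex in \eqref{eq:Z}.

The arithmetic can be exact.
After multiplication by $Z(\sigma)$, the recurrence \eqref{eq:dp} involves no division other than that in the costs and in the probabilities $p_\sigma$.
The latter have the common denominator $(t^2)!\,n!$, and the recursion has depth at most $n$.
So all numbers have length polynomial in $n$, $t$ and $b$.

\textbf{The optimum splits over components.}
Let $\opt(H)$ be the optimal cost of orienting $H$ alone.
This means the expected cost under its posterior in the Bayes version, and the deterministic worst case cost in the minimax version.
We claim that, after any history, the optimal remaining cost is $\sum_H\opt(H)$.
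Solving the components separately gives the upper bound.

For the Bayes lower bound, take any strategy and any component $H$.
Sample the orientations of the other components, and use them to answer interventions outside $H$.
By independence, this gives a strategy for $H$ whose expected cost equals the expected amount that the original strategy spends in $H$.
That amount is therefore at least $\opt(H)$.

For the minimax lower bound, an adversary answers each intervention on $v$ so that the optimal remaining cost within the relevant component falls by at most $w(v)$.
Such an answer exists by the definition of that optimum.
Answers in different components are compatible by Theorem~\ref{thm:HB}.
This proves the claim.

\textbf{Comparison with the table.}
Write $H'$ for the new components after the answer $K$ at $v$.
In the minimax version, read $\E_K$ as $\max_K$.
For $|V(H)|\ge2$, the claim gives
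\begin{align}
\opt(H)&=\min_{v\in V(H)}\Bigl(w(v)+\E_K\sum_{H'}\opt(H')\Bigr),\label{eq:bellman}\\
\opt(H)&\ge\E_K\sum_{H'}\opt(H')\qquad\text{for every }v\in V(H).\label{eq:free}
\end{align}
The inequality holds because a strategy that is told the answer at $v$ for free may ignore it.
Induction on $|V(H)|$, using \eqref{eq:bellman} when $h(H)<t$ and \eqref{eq:free} when $h(H)=t$, gives $\val(\sigma)\le\opt(H)$.

A second induction, directly from \eqref{eq:dp}, relates $\val(\sigma)$ to the cost of all future planned interventions inside $H$.
In the Bayes version, $\val(\sigma)$ is the conditional expectation of this cost.
In the minimax version, it is an upper bound on this cost.

Finally, apply \eqref{eq:free} to each step of Phase 1.
In the Bayes version this gives $\E[\sum_{H_0}\opt(H_0)]\le\OPT_\mu$.
In the minimax version it gives $\sum_{H_0}\opt(H_0)\le\OPT_{\max}$ on every run.
\end{proof}

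\section{Bounded size interventions}
\label{app:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
An intervention of size at most $k$ can be simulated by at most $k$ atomic ones, so $\OPT^{(k)}\ge\OPT^{(1)}/k$.
Conversely, an intervention on up to $k$ vertices from \emph{different} chain components reveals all their parent sets, because the edges between these vertices are already oriented.

Suppose that we have several atomic procedures running on distinct chain components.
In each round, combine the next interventions of $k$ unfinished procedures, or of all of them if fewer remain.
Each round either performs $k$ atomic steps or advances every unfinished procedure.
The number of rounds is therefore at most
\begin{equation}
\label{eq:schedule}
(\text{total number of atomic steps})/k+(\text{length of the longest procedure}).
\end{equation}

\textbf{Halving a component.}
We recall the procedure of \cite{SZU23}.
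Let $H$ have $m$ vertices, and choose a clique $Q$ such that every component of $H-Q$ has at most $m/2$ vertices \cite{GRE84}.
Call $v$ \emph{heavy} if it has more than $m/2$ descendants in $H$.
By Lemma~\ref{lem:des}, intervening on $v$ reveals whether it is heavy.
The heavy vertices form a prefix of the order on $Q$.
Repeatedly intervene on a uniformly random vertex of $Q$ that neither precedes nor equals an intervened heavy vertex, and neither follows nor equals an intervened non-heavy vertex.
Stop when no such vertex remains.

With probability at least $1/2$, a step leaves at most $3/4$ of the candidates.
By a Chernoff bound, the expected length of the longest of up to $n$ such searches is $\cO(\lambda)$.

At the end, every chain component inside $H$ has at most $m/2$ vertices.
Indeed, a larger one would contain a non-intervened vertex of $Q$.
If that vertex precedes an intervened heavy vertex $q$, then the component avoids $\Des(q)$ by Lemma~\ref{lem:split}.
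If it follows an intervened non-heavy vertex $q$, then the component lies in $\Des(q)$.
Either way, the component has at most $m/2$ vertices.

\textbf{First stage.}
Let $\varphi(H)$ be the number of vertices of $H$ minus its number of maximal cliques.
Put $\Lambda=c\lambda^2/\eps$ for a sufficiently large constant $c$.
Halve all components with $\varphi(H)>\Lambda$ in parallel, and repeat until none remain.
There are at most $\lambda$ repetitions.
By Theorem~\ref{thm:known}(iii) and \eqref{eq:subadd}, each involves at most $2\nu(G^*)/\Lambda$ components.
The expected number of atomic steps is thus $\cO(\nu(G^*)\lambda^2/\Lambda)$, which is at most $\eps\nu(G^*)$.
The longest procedures contribute $\cO(\lambda^2)$ in expectation to the sum of the bounds \eqref{eq:schedule}.

\textbf{Second stage.}
Every remaining component $H$ has $\nu(H)\le\Lambda$.
By Theorem~\ref{thm:known}(ii) and \eqref{eq:subadd}, it can be finished from any later point with at most $\Gamma=\cO(\Lambda\lambda)$ atomic interventions.
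Run Algorithm~\ref{alg:main} on each such $H$, using its modular posterior in the Bayes version.
If it has not finished after $\lceil\Gamma/\eps\rceil$ steps, switch to the strategy of Theorem~\ref{thm:known}(ii).
Switching multiplies the cost of any run by at most $1+\eps$.
It also bounds the length of each procedure by $\cO(\Gamma/\eps)=\cO(\lambda^3/\eps^2)$.

By Theorems~\ref{thm:bayes} and~\ref{thm:minimax}, and by \eqref{eq:free} applied to the first stage, the second stage makes at most $(1+\eps)^2\OPT^{(1)}$ atomic steps in expectation.
Using \eqref{eq:nuopt} and \eqref{eq:schedule}, the expected number of rounds in both stages is at most
\[
\bigl(\eps+(1+\eps)^2\bigr)\OPT^{(1)}/k+\cO(\lambda^3/\eps^2)\le(1+4\eps)\OPT^{(k)}+\cO(\lambda^3/\eps^2).
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\section{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a digraph $J$ on $\{1,\dots,m\}$ and an integer $1\le s\le m^2$, it is NP-complete to decide whether some vertex ordering has at least $s$ forward arcs \cite{Kar72}.
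We reduce from this problem.

\textbf{The graph.}
Let $V=\{0,1,\dots,2m+1\}$ and $n=2m+2$, and join $i$ and $j$ when $0<|i-j|\le m$.
This graph is connected and chordal.
Call the cliques $\{0,\dots,m\}$ and $\{m+1,\dots,2m+1\}$ its \emph{left} and \emph{right} sides.
For an ordering $\pi$ of $\{1,\dots,m\}$, let $G_\pi$ orient the graph according to $0,\pi,m+1,\dots,2m+1$.
Let $G_{\mathrm{rev}}$ orient it in decreasing order.
All these DAGs are moral.

In each of them, a covered arc $u\to v$ has $|\Pa(u)|<m$.
So $u$ lies on the side of the source, and the source is a parent of $v$.
Hence the covered arcs of $G_\pi$ lie in the left side, and those of $G_{\mathrm{rev}}$ lie in the right side.

\textbf{The prior.}
Put $\beta=100n\cdot m!$.
All factors are zero except the following.
\begin{itemize}
\item Forward factors: $\rho_0(\emptyset)=1$.
For $1\le j\le m$ and $0\in K$, $\rho_j(K)=\beta^{2a}$, where $a$ is the number of arcs of $J$ from $K$ to $j$.
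For $j>m$, $\rho_j(\{j-m,\dots,j-1\})=1$.
\item Backward factors: $\rho_0(\{1,\dots,m\})=\beta^{2s-1}$, and $\rho_j(\{j+1,\dots,j+m\}\cap V)=1$ for $j\ge1$.
\end{itemize}
These values have polynomial length and can be evaluated in polynomial time.

Consider a moral DAG of positive weight.
If $\Pa(0)=\emptyset$, then the parent set of each of $1,\dots,m$ is a clique containing $0$, so it lies in the left side.
Thus $m\to m+1$, and inductively all later vertices use forward factors.
Otherwise $\Pa(0)=\{1,\dots,m\}$.
Then $1,\dots,m$ use backward factors, so $m+1\to m$, and inductively all later vertices use backward factors too.

The support therefore consists of the DAGs $G_\pi$ and $G_{\mathrm{rev}}$.
If $\pi$ has $f$ forward arcs, then $G_\pi$ has weight $\beta^{2f}$, while $G_{\mathrm{rev}}$ has weight $\beta^{2s-1}$.
With probability at least $1-1/(100n)$, the true DAG is some $G_\pi$ in a yes-instance, and is $G_{\mathrm{rev}}$ in a no-instance.
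Call these DAGs \emph{likely}, and call the side containing their covered arcs \emph{correct}.

\textbf{The first intervention decides the instance.}
Suppose that a deterministic strategy starts at a vertex on the incorrect side.
All likely DAGs give the same answer there.
Modify the strategy to skip this intervention and assume that answer.
If the simulation becomes inconsistent or ends too early, intervene on the remaining vertices.
By Theorem~\ref{thm:known}(i), this saves one intervention on every likely DAG.
On any other DAG it costs at most $n$.
The expected saving is at least $1-(n+1)/(100n)>0.9$.

Thus an optimal strategy starts on the correct side, which proves NP-hardness.
Since $\OPT_\mu\le n$, a randomized strategy with ratio $1+1/(10n)$ exceeds the optimum by at most $0.1$ in expectation.
It must then start on the correct side with probability at least $8/9$.
A fully polynomial scheme would therefore imply $\mathsf{NP}\subseteq\mathsf{BPP}$.
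\end{proof}

\end{document}
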